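# A Sign-Based Proof of Exponential Convergence to a Ball for Observer-Based Modular Control of EMLA-Driven Heavy-Duty Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the stability theorems of Shahna, Bahari, and Mattila for robust subsystem-based adaptive (RSBA) control of heavy-duty robotic manipulators (HDRMs) driven by electromechanical linear actuators (EMLAs). The theorems state that the estimation and tracking errors converge uniformly and exponentially to a ball. We keep the original closed-loop equations, in which the control law is evaluated at the plant states. We also keep the standing assumptions: a Hurwitz observer matrix, nonnegative initial adaptive gains, and bounded uncertainties, disturbances, motion states, motion references, and reference rates, including the rate of the commanded current. The proof rests on the fact that every adaptive term is dissipative and can be dropped from the estimate. As a result, it (1) needs no ideal parameters or parameter errors, (2) uses no matching condition and no inequality between the gains, and (3) gives an explicit rate and a finite radius, both for one joint and for a manipulator with $n_a$ degrees of freedom (DoF).

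**Note to Practitioners**—Under the assumptions above, the guaranteed decay rate is set by the constant feedback gains and the observer's Lyapunov equation. Adaptation can improve accuracy, but the convergence guarantee uses only the sign of the adaptive gains. Slow adaptation or a small leakage coefficient therefore does not lower the guaranteed rate.

## List of Symbols

| Symbol | Meaning |
|---|---|
| $x_i,\ x_{id},\ x_e$ | State, reference, and tracking error vector |
| $P$ | Transformed tracking error in $\mathbb R^4$ |
| $x_{eo}$ | State estimation error in $\mathbb R^2$ |
| $\hat\eta,\ \hat\theta_i$ | Adaptive gains of the observer and the controller |
| $K,\ w$ | Perturbations acting on $x_{eo}$ and on $P$ |
| $\Vert v\Vert,\ \Vert v\Vert_M$ | Euclidean norm, and $(v^\top Mv)^{1/2}$ for positive definite $M$ |

## I. Introduction

### A. Background Context

The electrification of working machines is replacing hydraulic cylinders with EMLAs, in which a permanent magnet synchronous motor (PMSM) drives a screw through a gearbox. The modeling errors of such an actuator may depend on all of its states, and both its torque and its voltages are disturbed. For this setting, Ref. [1] designed an adaptive state observer and the modular RSBA controller. Its Theorem 1 states that the errors of one joint converge uniformly and exponentially to a ball. Its Theorem 2 extends this to the whole HDRM.

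### B. Literature Review and Proof Challenges

Ref. [2] introduced stability connectors, which are cross terms that cancel between neighboring subsystems. Ref. [1] combined them with leakage-type adaptive laws, which go back to [3], and with an integral estimate taken from [4]. The later work [5] follows the same route for a wider class of actuators. The length of the argument in [1] has three sources.

*1) Parameter Errors:* Each adaptive gain is compared with an unknown ideal value, and the squared difference is added to a Lyapunov function. Absorbing the resulting terms takes repeated use of Young's inequality and twelve auxiliary constants per joint.

*2) Observer Matching:* The adaptive injection is used to cancel the uncertainty, which requires a structural condition on that uncertainty.

*3) Integration of the Inequalities:* The exponential bounds are extracted through weighted suprema and an auxiliary operator, over three appendices.

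The ideas that let us avoid these steps are known in other settings. Ref. [6] developed the principle that damping gives boundedness without adaptation, and it exploits the skew-symmetric coupling of backstepping error systems. Example 4 of [7] obtains an exponential estimate independent of the adaptive state by bounding the total damping from below. Discarding a term of known sign from an observer error equation is the mechanism of circle-criterion observers [8]. The estimates below are of input-to-state type [9], and Lemma 1 is a standard comparison argument [10]. The positivity of the adaptive gains is already recorded in [1]. Our contribution is to show that this positivity suffices for both theorems.

### C. Paper Contributions and Organization

The following results hold for the closed-loop equations of [1] under Assumptions 1–3 below, all of which are taken from that paper.

- The single-joint theorem is reduced to two one-line inner-product estimates. No result of [1] is used.
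- The rate and radius are explicit, and the bound covers the physical tracking error as well as the transformed one.
- The $n_a$-DoF theorem follows by the triangle inequality.

Section II recalls the model. Section III presents the observer in Part A, the controller in Part B, and the theorems in Part C. The whole proof consists of Remarks 1–3 and Part III-C. Section IV compares the bounds with those of [1], and Section V concludes.

## II. System Modeling of an EMLA-Actuated Joint

Let $x_1,\dots,x_4$ be the linear position, the linear velocity, the $q$-axis current, and the $d$-axis current. The joint model of [1, Eq. (26)] is

$$
\begin{aligned}
\dot x_1&=A_1x_2+g_1(x)+F_1(x)+d_1(t),\\
\dot x_i&=A_iu_i+g_i(x)+F_i(x)+d_i(t),\qquad i=2,3,4.
\end{aligned}\tag{1}
$$

Here $u_2$ is the commanded $q$-axis current, and $u_3,u_4$ are the voltages. The uncertainties $F_i$ may depend on all four states, and the $d_i$ are disturbances. The known terms are listed in Table I, where the remaining symbols are constants of the motor and drivetrain. The proof uses only that $A_i\ne0$ and $g_1=0$.

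**Table I.** Known terms of the EMLA model.

| $i$ | $A_i$ | $g_i(x)$ |
|---|---|---|
| 1 | $1$ | $0$ |
| 2 | $3N_p\Phi_{PM}/(2A_{eq})$ | $[1.5N_p(L_d-L_q)x_3x_4-B_{eq}x_2-C_{eq}x_1]/A_{eq}$ |
| 3 | $1/L_q$ | $[-R_sx_3-N_p\alpha_{RL}x_2(L_dx_4+\Phi_{PM})]/L_q$ |
| 4 | $1/L_d$ | $[-R_sx_4+N_p\alpha_{RL}L_qx_2x_3]/L_d$ |

The motion references $x_{1d},x_{2d}$ come from a trajectory planner. The current references are $x_{3d}=u_2$ and $x_{4d}=0$. We write $x_e=x-x_d$.

For the observer, the motion states $\bar x=[x_1,x_2]^\top$ are described by

$$
\dot{\bar x}=A\bar x+Bu+g(\bar x,t)+K(\bar x,t),\qquad y=C\bar x, \tag{2}
$$

where $y$ is a scalar output, $g$ is known, and $K$ is unknown.

Throughout, we consider locally absolutely continuous solutions on $[t_0,\infty)$, and differential relations hold almost everywhere. The proofs apply unchanged on shorter intervals.

## III. Observer-Based Modular Control with Dissipative Adaptive Terms

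### A. Adaptive State Observer

**Assumption 1** The gain $\alpha\in\mathbb R^2$ makes $\bar A=A-\alpha C$ Hurwitz, and the symmetric positive definite matrices $p,Q$ satisfy

$$
p\bar A+\bar A^\top p=-Q. \tag{3}
$$

**Assumption 2** The uncertainty $K$ is bounded, say $\|K\|_p\le b_o$.

Let $x_{eo}=\bar x-\hat x$ and $\bar y=y-C\hat x=Cx_{eo}$. The observer of [1] is

$$
\begin{aligned}
\dot{\hat x}&=A\hat x+Bu+g(\bar x,t)+\alpha\bar y+p^{-1}C^\top f,\\
f&=\frac{\hat\eta^2H^2\,\bar y}{\hat\eta H|\bar y|+m},\qquad
\dot{\hat\eta}=-m\ell\hat\eta+\ell H|\bar y|,
\end{aligned}\tag{4}
$$

where $\ell>0$, $\hat\eta(t_0)>0$, and the functions $H(y,t)$ and $m(t)$ are positive and continuous. Subtracting (4) from (2) gives

$$
\dot x_{eo}=\bar Ax_{eo}-p^{-1}C^\top f+K. \tag{5}
$$

**Remark 1** By (4), the product $\hat\eta(t)\exp\big(\ell\int_{t_0}^tm\big)$ is nondecreasing. Hence $\hat\eta>0$, the denominator of $f$ is positive, and

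$$
\bar yf\ge0. \tag{6}
$$

### B. Robust Subsystem-Based Adaptive Control

Fix positive constants $\beta_i,\zeta_i,\delta_i,\sigma_i$ for $i=1,\dots,4$, and put $\kappa_i=\frac12(\beta_i+\zeta_i\hat\theta_i)$. The transformed errors and the virtual control of [1] are

$$
P=x_e-[0,a_1,0,0]^\top,\qquad a_1=-\frac{\kappa_1P_1+g_1}{A_1}-x_{2d}. \tag{7}
$$

The control and adaptive laws are

$$
u_2=-\frac{\kappa_2P_2+A_1P_1+g_2}{A_2},\qquad
u_i=-\frac{\kappa_iP_i+g_i}{A_i}\quad(i=3,4), \tag{8}
$$

$$
\dot{\hat\theta}_i=-\delta_i\sigma_i\hat\theta_i+\tfrac12\zeta_i\delta_iP_i^2,\qquad \hat\theta_i(t_0)\ge0. \tag{9}
$$

By (7), $A_1x_2+g_1=A_1P_2-\kappa_1P_1$. Substituting this identity and (8) into (1) yields

$$
\begin{aligned}
\dot P_1&=-\kappa_1P_1+A_1P_2+w_1,\\
\dot P_2&=-\kappa_2P_2-A_1P_1+w_2,\\
\dot P_i&=-\kappa_iP_i+w_i\qquad(i=3,4),
\end{aligned}\tag{10}
$$

where $w=F+d-\dot x_d-[0,\dot a_1,0,0]^\top$.

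**Remark 2** By (9), $e^{\delta_i\sigma_it}\hat\theta_i(t)$ is nondecreasing. Hence $\hat\theta_i\ge0$ and

$$
\kappa_i\ge\beta_i/2. \tag{11}
$$

**Assumption 3** The motion states $x_1,x_2$ and their references are bounded. So are $F_i$, $d_i$, and $\dot x_{id}$ for $i=1,\dots,4$.

This is Assumption 3 of [1], together with the planner constraints to which it refers.

**Remark 3** Under Assumption 3, there are constants $\bar a$ and $b_c$ such that

$$
|a_1|\le\bar a,\qquad \|w\|\le b_c. \tag{12}
$$

Indeed, $P_1=x_1-x_{1d}$ is bounded, and so is $\dot P_1=A_1x_2+F_1+d_1-\dot x_{1d}$. Equation (9) is a stable linear filter driven by $P_1^2$, so $\kappa_1$ and $\dot\kappa_1$ are bounded. Therefore $a_1=-\kappa_1P_1/A_1-x_{2d}$ and $\dot a_1$ are bounded, and (12) follows. The constants can be chosen to depend only on the bounds in Assumption 3, the design parameters, and $\hat\theta_1(t_0)$.

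**Definition 1** Following [1], an error signal $v$ is *uniformly exponentially stable within the radius* $\tau$ if

$$
\|v(t)\|\le\bar c\,e^{-\rho(t-t_0)}\|v(t_0)\|+\tau,\qquad t\ge t_0.
$$

The constants $\bar c,\rho>0$ and $\tau\ge 0$ must be the same for all $t_0$ and for all solutions that obey the assumed bounds and start from the given adaptive gains.

### C. Stability Analysis through Dissipation

**Lemma 1** Let $v$ be a locally absolutely continuous curve in a finite-dimensional inner-product space. Suppose that $\langle v,\dot v\rangle\le-\rho\|v\|^2+b\|v\|$, where $\rho>0$ and $b\ge0$. Then

$$
\|v(t)\|\le e^{-\rho(t-t_0)}\|v(t_0)\|+b/\rho .
$$

**Proof** We may assume $v(t)\ne0$. Let $s$ be the last zero of $v$ in $[t_0,t]$, or $s=t_0$ if there is none. On $(s,t]$, division by $\|v\|$ shows that the derivative of $\|v\|$ is at most $-\rho\|v\|+b$. Integration gives $\|v(t)\|\le e^{-\rho(t-s)}\|v(s)\|+b/\rho$. Since either $s=t_0$ or $v(s)=0$, the claim follows. ∎

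Define the rates

$$
\rho_o=\tfrac12\lambda_{\min}\big(p^{-1/2}Qp^{-1/2}\big),\qquad
\rho_c=\tfrac12\min_i\beta_i,\qquad \rho=\min(\rho_o,\rho_c).
$$

Let $z=[x_{eo}^\top,P^\top]^\top\in\mathbb R^6$ be the full error vector of the joint, and set

$$
\Lambda=\operatorname{diag}(2p,I_4),\qquad R=\sqrt{2(b_o/\rho_o)^2+(b_c/\rho_c)^2}.
$$

**Theorem 1** Consider the joint (1)–(2) with the observer (4) and the RSBA control (7)–(9), under Assumptions 1–3. For all $t\ge t_0$,

$$
\|x_{eo}(t)\|_p\le e^{-\rho_o(t-t_0)}\|x_{eo}(t_0)\|_p+b_o/\rho_o, \tag{13}
$$

$$
\|P(t)\|\le e^{-\rho_c(t-t_0)}\|P(t_0)\|+b_c/\rho_c. \tag{14}
$$

Consequently,

$$
\|z(t)\|_\Lambda\le e^{-\rho(t-t_0)}\|z(t_0)\|_\Lambda+R, \tag{15}
$$

$$
\|x_e(t)\|\le e^{-\rho_c(t-t_0)}\|x_e(t_0)\|+b_c/\rho_c+2\bar a. \tag{16}
$$

In particular, $z$ is uniformly exponentially stable within the radius $\bar\tau_0=R/\sqrt{\lambda_{\min}(\Lambda)}$, and $x_e$ is so within the radius $b_c/\rho_c+2\bar a$.

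**Proof** For the observer, (3), (5), (6), and the Cauchy–Schwarz inequality give

$$
x_{eo}^\top p\,\dot x_{eo}
=-\tfrac12x_{eo}^\top Qx_{eo}-\bar yf+x_{eo}^\top pK
\le-\rho_o\|x_{eo}\|_p^2+b_o\|x_{eo}\|_p .
$$

For the controller, the cross terms $\pm A_1P_1P_2$ arising from (10) cancel, so (11) and (12) give

$$
P^\top\dot P=-\sum_{i=1}^4\kappa_iP_i^2+P^\top w\le-\rho_c\|P\|^2+b_c\|P\| .
$$

Lemma 1 turns these two inequalities into (13) and (14). The triangle inequality in $\mathbb R^2$, applied to the pair $(\sqrt2\|x_{eo}\|_p,\|P\|)$, gives (15). Finally, $\|x_e-P\|\le\bar a$ at both $t_0$ and $t$, so (14) implies (16). ∎

**Theorem 2** Consider an $n_a$-DoF HDRM in which every joint satisfies the hypotheses of Theorem 1, with the loads from the other joints included in its uncertainties and disturbances. Index the joints by $k$. Let $z_{\rm tot}\in\mathbb R^{6n_a}$ stack the vectors $z_k$, and let $\Lambda_{\rm tot}=\operatorname{diag}(\Lambda_1,\dots,\Lambda_{n_a})$ and $\rho_*=\min_k\rho_k$. Then

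$$
\|z_{\rm tot}(t)\|_{\Lambda_{\rm tot}}\le e^{-\rho_*(t-t_0)}\|z_{\rm tot}(t_0)\|_{\Lambda_{\rm tot}}+\Big(\sum_{k=1}^{n_a}R_k^2\Big)^{1/2}. \tag{17}
$$

The stacked tracking error satisfies the same inequality in the Euclidean norm, with $R_k$ replaced by $b_{c,k}/\rho_{c,k}+2\bar a_k$. Both errors are therefore uniformly exponentially stable within a finite radius.

**Proof** Write (15), or (16), for each joint with the common rate $\rho_*$, and apply the triangle inequality in $\mathbb R^{n_a}$. ∎

**Remark 4** Beyond the bounds $b_o$ and $b_c$, estimates (13) and (14) use only (3) and the signs (6) and (11). They therefore hold for any adaptive laws that preserve these signs and bounds. The matching condition [1, Eq. (19)] and the integrability of $m$ [1, Eq. (22)] are never used.

## IV. Comparison and Sharpness of the Bounds

### A. Relation to the Original Estimate

In our notation, the proof of Theorem 1 in [1] ends with

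$$
\|z(t)\|\le\sqrt{\frac{2V(t_0)}{\lambda_{\min}(\Lambda)(1-Z^*)}}\;e^{-\bar\iota(t-t_0)/2}
+\sqrt{\frac{2\bar\mu_{\rm total}}{\lambda_{\min}(\Lambda)\,\phi_{\rm total}\,(1-Z^*)}} . \tag{18}
$$

Here $2V$ is $\|z\|_\Lambda^2$ plus nonnegative parameter-error terms, and $\bar\mu_{\rm total}>0$. The small rate $\bar\iota>0$ and the number $Z^*\in(0,1)$ are only asserted to exist.

For any positive value of $\phi_{\rm total}$, estimate (15) implies (18). It suffices to take $\bar\iota\le2\rho$ and to take $Z^*$ so close to $1$ that $(1-Z^*)\phi_{\rm total}R^2\le2\bar\mu_{\rm total}$.

Theorem 1 also removes two difficulties in the original constants:

- In [1], $\phi_{\rm total}\le\ell\inf m$, while $m$ is positive and integrable on $[t_0,\infty)$. Thus $\inf m=0$, and the radius in (18) is not finite as printed. Our radius does not involve $m$.
- Inequality [1, Eq. (51)] holds for all $x_{eo}$ only if $Q-p$ is positive semidefinite. This fails for the matrices simulated there, which have $Q_{22}=0.3949$ and $p_{22}=4.4535$. Our rate $\rho_o$ is positive for every pair satisfying Assumption 1.

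### B. Two Examples

In both examples, take $t_0=0$, zero motion references, and $x_1=x_2=x_3=0$, with no perturbation in the first three subsystems. Then $u_2=0$ and $P_1=P_2=P_3=0$ for all time, so only $P_4=x_4$ and $\hat\theta_4$ matter.

*1) Sharpness of the Radius:* Let $F_4=0$, $d_4=b_c>0$, and $\beta_4=\min_i\beta_i$. Equations (9) and (10) have the equilibrium $P_4=s$, $\hat\theta_4=\zeta_4s^2/(2\sigma_4)$, where

$$
\rho_cs+\frac{\zeta_4^2}{4\sigma_4}s^3=b_c .
$$

Since $s>0$, the error need not converge to zero. Moreover, $s\to b_c/\rho_c$ as $\zeta_4\to0$. Thus no smaller radius depending only on $b_c$ and $\rho_c$ can replace the one in (14).

*2) Need for Bounded Uncertainties:* Ref. [1] assumes that the uncertainties are bounded, and it records this through smooth positive majorants in its Eq. (35). The majorants alone would not suffice. Let $h$ solve $h'(s)=-\delta_4\sigma_4h(s)+\frac12\zeta_4\delta_4s^2$ with $h(0)=0$, and put

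$$
d_4=0,\qquad F_4(x)=1+\tfrac12\big(\beta_4+\zeta_4h(x_4)\big)x_4 .
$$

Then $|F_4|$ has the smooth positive majorant $1+F_4^2$, yet $P_4=t$, $\hat\theta_4=h(t)$ is an unbounded solution. Hence the boundedness hypothesis cannot simply be omitted from any proof.

### C. Scope

Two features are inherited from [1]. First, Assumption 3 restricts signals of the closed loop, namely $x_1$, $x_2$, and $\dot x_{3d}=\dot u_2$, so the bound $b_c$ may depend on the gains. Second, (7), (8), and the term $g$ in (4) are evaluated at the plant states. We make no claim about the different loop in which $\hat x$ replaces $\bar x$ in these formulas.

## V. Conclusion

This paper has reproved the two stability theorems for RSBA control, with the closed-loop equations and boundedness assumptions of [1]. The findings are as follows:

- The adaptive terms of the observer and the controller are dissipative, so the proof needs no parameter errors.
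- Two inner-product estimates and one scalar comparison give exponential convergence to a ball, with an explicit rate and a finite radius.
- The bound for the whole manipulator follows from the bounds for its joints by the triangle inequality.

## Appendix A: Effect of the Adaptation Gains

This appendix is not used in Theorems 1 and 2. Estimate (14) gives no credit for the extra damping $\zeta_i\hat\theta_i$. When that credit is wanted for tuning, the usual leakage computation [1], [3] supplies it. For any constants $\vartheta_i>0$, put

$$
U=\sum_{i=1}^4\big[P_i^2+\delta_i^{-1}(\hat\theta_i-\vartheta_i)^2\big],\qquad \phi=\min_i\min(\beta_i,\delta_i\sigma_i).
$$

Equations (9) and (10) give

$$
\begin{aligned}
\dot U&=\sum_i\Big[-(\beta_i+\zeta_i\vartheta_i)P_i^2+2P_iw_i-\sigma_i(\hat\theta_i-\vartheta_i)^2+\sigma_i(\vartheta_i^2-\hat\theta_i^2)\Big]\\
&\le-\phi U+\sum_i\Big[\frac{w_i^2}{\zeta_i\vartheta_i}+\sigma_i\vartheta_i^2\Big].
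\end{aligned}
$$

Under Assumption 3, integration yields

$$
\|P(t)\|^2\le e^{-\phi(t-t_0)}U(t_0)+\frac1\phi\sum_{i=1}^4\Big[\frac{\sup w_i^2}{\zeta_i\vartheta_i}+\sigma_i\vartheta_i^2\Big].
$$
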